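# Reproducing Infinite-Data Learners from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data it takes to obtain the model that a learning algorithm would produce from infinite data. Suppose the algorithm sees the data only through $m$ exact averages, each chosen in light of the previous ones. We show that running it on $O((m+\ln(1/\delta))/t)$ randomly weighted examples yields, with probability $1-\delta$, exactly its infinite-data model for some distribution within squared Hellinger distance $t$ of the true one. No continuity, convexity or boundedness is assumed, and the sample size is optimal in the worst case. If averages over pairs of examples are allowed, $2^{\Omega(m)}$ examples can be necessary, even to find one output bit that no nearby distribution changes. Nevertheless, for averages over $k$-tuples from any finite domain, the same guarantee can always be reached with a sample whose size depends only on $m$, $k$, $t$ and $\delta$.

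## 1 A Backward Approach to Large-Scale Learning

When examples are plentiful and computation is not, it is natural to ask how few of them a learner can use and still behave as if it had seen them all. Domingos and Hulten [3] proposed to answer this by bounding the loss between the finite-data and infinite-data models, and then making the computation as cheap as the bound permits. Their bound has to be derived anew for each learner. For EM it multiplies error factors from one iteration to the next, and their algorithm, VFEM, did not reach the required bound on 24 of 64 synthetic data sets. This leaves open the general question behind their proposal: for which learners can finite data stand in for infinite data, and at what cost?

Take first a learner that computes the bias of a coin. We can say that the observed frequency is nearly the right answer for the true coin. We can also say that it is exactly the right answer for a nearly identical coin. Numerical analysts call the second statement a *backward error* bound [17]. For a learner with many steps the first kind of statement may be out of reach, because errors compound. We show that the second kind survives, even for the following simple method:

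1. Draw $n$ examples.
2. Give them a weight vector drawn uniformly from the probability simplex.
3. Run the learner unchanged on the weighted examples.

Our results cover learners that use $m$ adaptively chosen expectations, computed in exact arithmetic.

For expectations over single examples, as in EM, $k$-means and gradient descent, the method has backward error $O(m/n)$ (Theorem 1), which is optimal in the worst case (Theorem 4). Moreover, whenever any procedure can certify error $\epsilon$ from $N$ examples, this method attains error $2\epsilon$ from $O(mN)$, although it does not itself supply the certificate (Theorem 2). On finite domains the bound extends to decision tree induction with logarithmic dependence on the number of attributes (Theorem 3).

For expectations over pairs, the cost can be exponential in $m$ for every method (Theorem 5). For tuples of any fixed length from a finite domain, it is still bounded independently of the learner, the distribution and the size of the domain (Theorem 6). This last result bounds only the number of examples, not the running time.

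The weights in step 2 are those of Rubin's Bayesian bootstrap [15], whose asymptotic large deviations are studied by Feng [8]. Our learners are statistical query algorithms [12, 6] with zero tolerance. The closest finite-sample work is in adaptive data analysis. Gribelyuk et al. [9] answer $m$ adaptive bounded queries to within $\alpha$ using $\tilde O(\sqrt m/\alpha+1/\alpha^2)$ examples. Feldman and Steinke [7] and Blanc [1] obtain errors that scale with each query's standard deviation, and Dwork et al. [5] give bounds that grow with the number of bits revealed. These results control each answer separately, and for that purpose they can be cheaper than ours. They do not make the answers exactly those of one nearby distribution, so drawing a conclusion about the model still requires analyzing the learner.

Our first proof borrows the leave-one-out comparison from [7] and the use of a posterior distribution from Jung et al. [11]. Its geometric step was suggested by Micchelli's recurrence for simplex splines [13].

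## 2 A Backward Error Bound for Averages

Examples are drawn independently from a distribution $P$ on a standard Borel space $X$. A *statistic of order $k$* of a distribution $Q$ is a number $\int f\,dQ^k$, where $f$ is a real function of $k$ examples. Statistics of order one are called *averages*.

A *learner with $m$ statistics* chooses $f_1$ and receives its value $a_1$, then chooses $f_2$, and so on. Its model is a function of the *transcript* $a=(a_1,\dots,a_m)$. We require only that the model be Borel in $a$, and that each $f_i$ be jointly Borel in its arguments and the earlier answers. A randomized learner is handled by fixing its coins, and one that stops early by padding with zero functions. The infinite-data model $M(Q)$ is the one obtained when every answer is the exact value under $Q$. It is defined whenever the required integrals exist.

For finite measures let $\rho(\alpha,\beta)=\int\sqrt{d\alpha\,d\beta}$, and for distributions let $H(P,Q)=-2\ln\rho(P,Q)$. This divergence is at least the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$, and at least the squared total variation distance. The *backward error* of a transcript is[^1]

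$$B(a)=\inf\{H(P,Q): Q \text{ produces the transcript } a\}.$$

Without random weights, two averages can make this error arbitrarily large, by a well-known attack (see [18]). Let $P$ be uniform on $\{1,\dots,N\}$. The sample mean of $(n+1)^x$ reveals the whole sample, and the learner can then ask for the probability of the sampled set. The answer is 1, so $B\ge\ln(N/n)$.

We now bound the error of the weighted method for a learner with $m$ averages. The plan is to show that each additional example reduces the probability of error at least $t$ by a factor of nearly $e^{-t}$.

Let $n\ge m+2$. At first we fix the examples $x_1,\dots,x_n$, so that only the weight vector $w$, uniform on the simplex $\Delta$, is random. The weights that produce the transcript $a$ form the polytope

$$C_a=\Big\{w\in\Delta:\ \sum_j w_jf_i(x_j)=a_i \text{ for } i=1,\dots,m\Big\},$$

where $f_i$ is the function chosen after $a_1,\dots,a_{i-1}$.

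Given $a$, the vector $w$ is uniform on $C_a$. Indeed, if $w$ is uniform on a polytope given the earlier answers, the next answer is a fixed affine function of $w$. Either this function is constant on the polytope, or by Fubini's theorem conditioning on it leaves $w$ uniform on a slice with one dimension fewer. Thus, almost surely, $C_a$ has dimension $d\ge n-1-m\ge1$ and no coordinate vanishes identically on it.

Let $c$ be the centroid of $C_a$, and let

$$s_j=\lim_{u\downarrow0}\frac{\Pr(w_j\le u\mid a)}{u}.$$

If $C_a^j=C_a\cap\{w_j=0\}$ is not a facet of $C_a$, then $s_j=0$. If it is, then on $C_a$ the coordinate $w_j$ equals a constant $\gamma_j$ times the distance to the affine hull of this facet, and $s_j=\mathrm{vol}_{d-1}(C_a^j)/(\gamma_j\,\mathrm{vol}_d(C_a))$. The pyramid with base $C_a^j$ and apex $c$ has height $c_j/\gamma_j$, so it occupies a fraction $c_js_j/d$ of $C_a$. Every facet of $C_a$ is some $C_a^j$, so these pyramids cover $C_a$. Hence $\sum_jc_js_j\ge d$.

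No single term is large. By the Brunn–Minkowski inequality, $\Pr(w_j\ge u\mid a)^{1/d}$ is concave in $u$ on the range of $w_j$. When $s_j>0$ it starts at 1 with slope $-s_j/d$, so $\Pr(w_j\ge u\mid a)\le(1-s_ju/d)_+^d$. Integrating over $u$ gives $c_js_j\le d/(d+1)$. Therefore

$$\sum_j\sqrt{c_js_j}\ \ge\ \sqrt{\frac{d+1}{d}}\sum_jc_js_j\ \ge\ \sqrt{(n-m)(n-m-1)}. \tag{1}$$

The number $s_j$ also measures the effect of leaving out $x_j$. Let $U_j$ be the uniform distribution on the facet $\{w_j=0\}$ of $\Delta$, and let $a^{(j)}$ be the transcript obtained with weights drawn from $U_j$. Let $\sigma_a$ be $s_j$ times the uniform distribution on $C_a^j$, or zero if $s_j=0$. For continuous $h\ge0$ on $\Delta$,

$$\int h\,d\sigma_a=\lim_{u\downarrow0}\frac1u E\big[h(w)1\{w_j\le u\}\mid a\big].$$

Fatou's lemma gives $E\int h\,d\sigma_a\le(n-1)\int h\,dU_j$. This is an inequality between finite Borel measures on $\Delta$, so it holds for all Borel $h\ge0$. Any function of the transcript is constant on $C_a$. So, for every Borel $\psi\ge0$,

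$$E[s_j\,\psi(a)]\ \le\ (n-1)\,E[\psi(a^{(j)})]. \tag{2}$$

Now let the examples be random too. Let $A$ be any Borel set of transcripts on which $B\ge t$, and let $p_n$ be the probability that the method with $n$ examples yields a transcript in $A$.[^2] For a constant $\Lambda$, let $\mathcal E$ be the event that $a\in A$ and $|f_i(x_j)|\le\Lambda$ for all $i,j$. We compare two measures on pairs $(a,x)$:

- $\alpha$ is the law of $(a,x_J)$ restricted to $\mathcal E$, where the index $J$ is drawn with probabilities $w$.
- $\beta$ is the product of $P$ with the law, restricted to $A$, of the transcript from $n-1$ examples.

For each $j$, the transcript $a^{(j)}$ is independent of $x_j$, so $\beta$ is the law of $(a^{(j)},x_j)$ restricted to $a^{(j)}\in A$. Let $\phi(a,x)$ be any positive Borel function. Conditionally on the examples, apply Equation 2, the arithmetic-geometric mean inequality and Equation 1. This gives

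$$\int\phi\,d\alpha+\int\frac{d\beta}{\phi}\ \ge\ E\Big[1_{\mathcal E}\sum_j\Big(c_j\phi(a,x_j)+\frac{s_j}{n(n-1)\phi(a,x_j)}\Big)\Big]\ \ge\ 2\kappa_n\Pr(\mathcal E),$$

where $\kappa_n^2=(n-m)(n-m-1)/(n(n-1))$. Take $\phi=\sqrt{(\beta'+\xi)/(\alpha'+\xi)}$, where $\alpha',\beta'$ are densities with respect to $\alpha+\beta$, and let $\xi\downarrow0$. We obtain

$$\rho(\alpha,\beta)\ \ge\ \kappa_n\Pr(\mathcal E). \tag{3}$$

For a bound in the other direction, write $\alpha=\alpha_1(da)\,Q_a(dx)$ and $\beta=\beta_1(da)\,P(dx)$. Given the examples and weights, the expectation of $f_i(x_J)$ is exactly $a_i$, and on $\mathcal E$ this variable is bounded. So $\int f_i\,dQ_a=a_i$ for all $i$ and $\alpha_1$-almost every $a$. In other words, $Q_a$ produces the transcript $a$. Since $a\in A$, it follows that $\rho(P,Q_a)\le e^{-t/2}$. By the Cauchy–Schwarz inequality,

$$\rho(\alpha,\beta)=\int\rho(P,Q_a)\sqrt{d\alpha_1\,d\beta_1}\ \le\ e^{-t/2}\sqrt{\Pr(\mathcal E)\,p_{n-1}}. \tag{4}$$

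Combining Equations 3 and 4 and letting $\Lambda\to\infty$ gives $p_n\le e^{-t}\kappa_n^{-2}p_{n-1}$. With $q=n-m-1$ we have $\kappa_n^{-2}\le(1+m/q)^2\le(1+1/q)^{2m}$. These factors telescope when the recurrence is iterated, and we arrive at the following bound.

**Theorem 1.** *For every learner with $m$ averages, every $P$, every $t>0$ and all integers $1\le l\le N$, the weighted method with $n=m+N$ examples satisfies*

$$\Pr(B\ge t)\ \le\ (N/l)^{2m}\,e^{-(N-l)t}.$$

*In particular, taking $l=\lceil N/2\rceil$, the backward error is below $t$ with probability at least $1-\delta$ whenever*

$$n\ \ge\ m+2\Big\lceil\frac{m\ln4+\ln(1/\delta)}{t}\Big\rceil. \tag{5}$$

## 3 A Fast Version of Any Averaging Learner

To apply Theorem 1 we need only count averages. In the order estimates below, $t\le1$ and $\delta\le1/2$.

An iteration of EM for the means of $K$ spherical Gaussians in $D$ dimensions uses $K(D+1)$ averages. With at most $T$ iterations and any stopping rule based on the iterates, $n=O((TKD+\ln(1/\delta))/t)$ examples and $O(TKDn)$ time are therefore enough. The entire run, including its stopping time, is then that of infinite-data EM on a distribution within $t$ of $P$. The data need not come from a mixture, and the iterations need not contract.

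The theorem also gives a generalization bound. Append the model's error, under any loss with values in $[0,1]$, as one more average. By the triangle inequality in $L^2$, the square roots of the true error and the weighted training error differ by at most $\sqrt B$.

We now return to the goal of [3], which is closeness to $M(P)$ itself. Let $L$ be a metric on models, such as the square root of the loss used there. Define the *margin* of the learner at $P$ as

$$r_\epsilon(P)=\inf\{H(P,Q): L(M(P),M(Q))>\epsilon\}.$$

This is an inverse form of the modulus of continuity of Donoho and Liu [4]. If $B<r_\epsilon(P)$, the model is within $\epsilon$ of $M(P)$.

Call a procedure *$(\epsilon,\delta)$-certified* if, on every $Q$ for which $M(Q)$ is defined, the probability that it returns a model farther than $\epsilon$ from $M(Q)$ is at most $\delta$. It may sample sequentially, and it may decline to answer. This is the guarantee that VFEM is designed to give.

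Suppose that on $P$ such a procedure returns a model within $N\ge1$ examples with probability at least $1-\delta$. Take any $Q$ with $L(M(P),M(Q))>2\epsilon$. The event that it returns, within $N$ examples, a model $\epsilon$-close to $M(P)$ has probability at least $1-2\delta$ under $P$ and at most $\delta$ under $Q$. Applying Cauchy–Schwarz on this event and on its complement gives

$$e^{-NH(P,Q)/2}=\rho(P^N,Q^N)\le\sqrt\delta+\sqrt{2\delta}<\sqrt{6\delta}.$$

Hence $r_{2\epsilon}(P)\ge\ln(1/(6\delta))/N$, and Equation 5 yields the following.

**Theorem 2.** *Consider a learner with $m$ averages for which $M(P)$ is defined. If Equation 5 holds for some $0<t\le r_\epsilon(P)$, the weighted method is within $\epsilon$ of $M(P)$ with probability at least $1-\delta$. If $\delta\le1/10$ and some $(\epsilon,\delta)$-certified procedure answers on $P$ within $N$ examples with probability at least $1-\delta$, then*

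$$m+O\Big(N+\frac{mN}{\ln(1/\delta)}\Big)$$

*examples bring the weighted method within $2\epsilon$ of $M(P)$ with probability at least $1-\delta$.*

The weighted method does not know the margin, and so cannot announce when this accuracy has been reached. For general learners no method can do so at comparable cost. Let $X=\{0,\dots,2V\}$, and give each $V$-element subset $S$ of $\{1,\dots,2V\}$ its own number $p_S\in(0,1/V)$. The learner asks for $Q(0)$. If the answer is some $p_S$, it asks for $Q(S\cup\{0\})$ and outputs 1 if this equals 1. In all other cases it outputs 0.

When $P$ is uniform on $\{1,\dots,2V\}$, the output is 0 and the margin is at least $\ln2$. Now draw $S$ at random, put mass $p_S$ on 0, and spread the rest uniformly on $S$. The output becomes 1. Yet $n$ examples look the same in the two cases unless they include 0 or a repetition, so their laws are within $n^2/V$ in total variation. A procedure certified to get the bit right therefore returns 0 on $P$ within $n$ examples with probability at most $\delta+n^2/V$, where $V$ is arbitrary.

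Some learners compute many averages only to select the best one. To account for this, allow the learner also to make *choices*, in which it receives the value of a finite-valued Borel function of the distribution. The outcomes become part of the transcript.

**Theorem 3.** *Let $X$ be finite. Suppose that a learner uses $m$ averages, that its choices have at most $e^b$ possible sequences of outcomes, and that the distributions producing any given transcript form a convex set. Then $O((m+b+\ln(1/\delta))/t)$ weighted examples give backward error at most $t$ with probability at least $1-\delta$.*

*Proof.* Let $G$ be the weighted empirical distribution. Fix an outcome sequence $s$, and let $a$ be the transcript on $G$ of the learner that assumes these outcomes and asks only for the averages.

Suppose $B(s,a)>t$. Since $\rho$ is continuous and concave, the closure of the convex set producing $(s,a)$ is disjoint from the compact convex set $\{Q:H(P,Q)\le t\}$. It therefore lies in a half-space $\{Q:\int g\,dQ\le c\}$ with rational coefficients that misses the latter set.

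Enumerate all rational half-spaces that miss $\{Q:H(P,Q)\le t\}$. Let $S(a)$ be the first one for which $\Pr(G\in S\mid a)$ is at least half its supremum. The probability that the original learner has outcomes $s$ and error above $t$ is then at most $2\Pr(G\in S(a))$. Append the function $g$ defining $S(a)$ as an $(m+1)$th average. Whenever $G\in S(a)$, the extended transcript has backward error at least $t$. With $n=m+1+2l$, Theorem 1 and a sum over $s$ bound the failure probability by $2e^b4^{m+1}e^{-lt}$. ∎

Decision tree induction, the application in [2], has this form. At each node the learner chooses the attribute of least weighted impurity, with a fixed rule for ties, and then asks for the winner's contingency table. That table fixes the winner's impurity. Weighted entropy and Gini impurity are concave in $Q$, so the condition that each other attribute loses is convex. If at most $\ell$ nodes are examined, with $d$ attributes, $v$ values per attribute and $c$ classes, then $O((\ell(vc+\ln d)+\ln(1/\delta))/t)$ examples suffice. No gap between the best two attributes is required.

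## 4 Lower Bounds

The weighted method evaluates $m$ functions on each of $n$ examples. We first show that, in the worst case, neither a smaller sample nor (for constant $\delta$) a different allocation of examples to steps can improve on it by more than a constant factor.

**Theorem 4.** *Let $m\ge2$, $t\le1/256$ and $\delta\le1/8$. Consider the learner that asks for the probabilities of the points $1,\dots,m$ of $X=\{0,\dots,m\}$. Any method that attains backward error below $t$ with probability $1-\delta$ on every $P$ needs a budget of $\Omega((m+\ln(1/\delta))/t)$ examples. If it sees examples only by evaluating the learner's functions on them, it needs $\Omega(m^2/t)$ evaluations.*

*Proof.* Here the transcript determines $Q$. No $Q$ has divergence below $t$ from both the point mass at 0 and the distribution that moves mass $4t$ from 0 to 1, since their Hellinger distance is at least $2\sqrt t$. Considering the all-zero sample gives $\delta\ge\frac78(1-4t)^n$, so $n=\Omega(\ln(1/\delta)/t)$.

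For the rest we use Assouad's method (see [16]). Form $h=\lfloor m/2\rfloor$ pairs of nonzero points and let $\eta=8\sqrt t$. For $v\in\{\pm1\}^h$, give point 0 mass $1/2$ and the points of pair $i$ masses $(1\pm\eta v_i)/(4h)$. Estimate $v_i$ by comparing the masses of these two points under $Q$. Each mistake contributes at least $\eta^2/(8h)=8t/h$ to the squared Hellinger distance, so the expected fraction of mistakes is at most $1/8+\delta\le1/4$.

It follows that the total variation distance between the runs under $v$ and under $v$ with bit $i$ flipped is at least $1/2$, on average over $v$ and $i$. By Pinsker's inequality, so is their average Kullback–Leibler divergence.

Reveal both indicators of a pair whenever one is evaluated, and let $N_i$ be the number of examples found to lie in pair $i$. Whether an example lies in a given pair does not depend on $v$. By the chain rule, the divergence is $\eta\ln\frac{1+\eta}{1-\eta}\,EN_i\le3\eta^2EN_i$. Averaging over $v$, we get $E\sum_iN_i\ge h/(384t)$. The sum is at most the number of examples. Also, each evaluation finds a new example with probability at most $1/h$, because point 0 is never ruled out for an example not yet found. So at least $h^2/(384t)$ evaluations are needed. ∎

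Ranking, kernel and contrastive methods use averages over pairs. Any $m$ bounded statistics of this kind are easy to estimate one at a time, so one might expect Theorem 2 to extend to them. It does not, even for a method that knows the learner in advance and has unlimited computation.

**Theorem 5.** *For every $m\ge5$ there is a learner on a finite domain, with $m$ statistics of order two and one output bit, that has the following property. Any method that returns $M(P)$ with probability $7/8$ on every $P$ with margin $r_0(P)\ge1/36$ needs at least $2^{m/4-1}$ examples. The same is therefore true of any method that attains backward error below $1/36$ with probability $7/8$ on every $P$.*

The reason is that a small change in a distribution can erase a rare set of examples, but cannot erase a rare set of pairs that is spread evenly over the examples. A learner can thus reliably read information from events too rare to appear in the sample.

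*Proof.* Let $\ell=m-4$. A *color* is a triple $(b,e,v)$ in the group $\Gamma=\mathbb Z_2^\ell\times\mathbb Z_2\times\mathbb Z_2$, and $b$ is its *block*. For a large $N$, let $X=\{1,\dots,N\}\times\Gamma^N\times\Gamma^N$. The ordered pair of examples $(i,p,q),(j,p',q')$ has color $p_j+q'_i$.

The learner fixes the bits of a block one at a time, always keeping the half of the remaining blocks that has smaller probability under $Q^2$. After $\ell$ statistics it has a block of probability at most $2^{-\ell}$. It asks for the probabilities of that block's four colors, and outputs the sum modulo 2 of the $v$-bits of the two most probable.

We construct $P$ at random. Draw a uniform bit $\sigma$ and independent uniform bits $z_b$, one per block. Call the colors $(b,e,z_b+e\sigma)$ *present*. Each block has two present colors, and their $v$-bits sum to $\sigma$. Let $Z$ be an $N\times N$ matrix of independent, uniformly chosen present colors, and let $A$ be an independent uniform matrix over $\Gamma$. (It serves as a one-time pad, much as in [10].) Let $P$ be uniform on the $N$ points

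$$x_i=(i,\ \text{row } i \text{ of } A,\ \text{column } i \text{ of } Z-A).$$

The pair $(x_i,x_j)$ then has color $Z_{ij}$.

Put $\theta=2^{-\ell-1}$. For large $N$, with probability at least $0.99$, every present color $\chi$ and all $h,h'\in[0,1]^N$ satisfy

$$\frac1{N^2}\sum_{i,j}h_ih'_j\big(1\{Z_{ij}=\chi\}-\theta\big)\ \ge\ -\frac{\theta}{50}. \tag{6}$$

Indeed, by bilinearity it suffices to check the $4^N$ pairs of 0–1 vectors, and by Hoeffding's inequality each fails with probability at most $\exp(-2N^2(\theta/50)^2)$.

Suppose Equation 6 holds and $H(P,Q)\le1/36$. The total variation distance is then at most $1/6$, so the numbers $h_i=\min\{1,NQ(x_i)\}$ have mean at least $5/6$. Every present color therefore has probability at least $(25/36-1/50)\theta>2\theta/3$ under $Q^2$. The chosen block has probability at most $2\theta$, so its two absent colors together have less than $2\theta/3$. The learner thus outputs $\sigma$ on every such $Q$, and the margin is at least $1/36$.

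Given the indices of $n$ sampled examples, their law depends on $Z$ only through the entries whose row and column were both sampled. For every other entry the sample shows at most one of $A_{ij}$ and $Z_{ij}-A_{ij}$, which is uniform. There are at most $n^2$ visible entries, and their blocks are distinct except with probability at most $n^4/2^{\ell+1}$. When they are distinct, the bits $z_b$ make the entries independent of $\sigma$.

So no method guesses $\sigma$ with probability above $1/2+n^4/2^{\ell+2}$. The method in the theorem succeeds with probability at least $0.99\cdot7/8>3/4$, which forces $n^4\ge2^\ell$. ∎

## 5 A Finite Sample for Statistics of Any Order

The proof of Theorem 5 uses an enormous domain, and one might suspect that larger domains would push the cost to infinity. We now show that they cannot.

**Theorem 6.** *For all $m,k\ge1$ and $t,\delta\in(0,1)$ there is a number $n(m,k,t,\delta)$ with the following property. For every finite $X$ and every learner with $m$ statistics of order at most $k$, there is a method that uses this many examples and, on every $P$, attains backward error below $t$ with probability at least $1-\delta$.*

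The method invents examples. At each step it places a little mass on a point to which the current statistic is sensitive. The estimation error can then be absorbed by adjusting that mass, while the points placed earlier keep the previous answers exact. We need an inequality of Remez type, of the kind studied by Roytwarf and Yomdin [14].

**Lemma.** *For every integer $p\ge1$ and every $h>0$ there is a constant $C$ with the following property. Let $\psi$ be holomorphic on $|\zeta|<2$, and suppose it is constant or takes each value at no more than $p$ points. If $S\subset[0,1]$ consists of $p+1$ points at least $h$ apart, then $\max_{|\zeta|\le1}|\psi|\le C\max_S|\psi|$.*

*Proof.* Otherwise there are nonconstant $\psi_l$ and sets $S_l$ with $\max_{|\zeta|\le1}|\psi_l|=1$ and $\max_{S_l}|\psi_l|\to0$. Pass to a subsequence along which the sets $S_l$ converge, as do the at most $2p$ points where $\psi_l$ is 0 or 1. Away from the limits of the latter points, Montel's theorem gives a locally uniformly convergent subsequence. Its limit is finite because of the bound on the unit disc, and the maximum principle extends the convergence across the exceptional points. The limit is not identically zero and has $p+1$ distinct zeros. By Hurwitz's theorem, so does $\psi_l$ for large $l$, a contradiction. ∎

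*Proof of Theorem 6.* We work in $\mathbb C^X$ with the $\ell_1$ norm, and write $e_y$ for the unit mass at $y$. Fix $o\in X$, and let a vector $\mu$ stand for $\mu+(1-\sum_x\mu_x)e_o$. The $i$th statistic is then a real polynomial $F_i(\mu)$ of degree at most $k$. It is enough to produce answers that equal the $F_i(\mu)$ for some real $\mu\ge\lambda P$ of total mass at most 1, with $\lambda>e^{-t}$. The corresponding distribution $Q$ has $\rho(P,Q)\ge\sqrt\lambda$.

Split the sample into $2m$ batches of size $n_0$, identified with their empirical distributions. Below, $C$ denotes constants that depend only on $m,k,t,\delta$. If an operation is ever undefined, the method gives up.

*The state.* After $i$ steps the method holds a number $\lambda$, a vector $\nu\ge0$, an open set $\Omega\subset\mathbb C^X$, and a holomorphic map

$$\pi(\mu)=\mu+\sum_{j\in J}u_j(\mu)e_{y_j},\qquad J\subset\{1,\dots,i\},$$

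such that for all $\mu\in\Omega$:

- (a) $F_j(\pi(\mu))=a_j$ for every $j\le i$.
- (b) The matrix $(\partial_{y_j}F_{j'})_{j,j'\in J}$ is invertible at $\pi(\mu)$.
- (c) Each $u_j(\mu)$ is real when $\mu$ is real, and $|u_j(\mu)|<\eta_j$, where $\nu\ge\sum_{j\in J}\eta_je_{y_j}$.

The method does not know the point $b=\lambda P+\nu$. We will show that, outside events of small probability,

$$b+T_G\subset\Omega,\qquad T_G=\{w+z(G-P):\ \|w\|<r,\ |z|<R\}, \tag{7}$$

for $G=P$ and for every unused batch $G$. Here $R=8^{m-i+1}$, and $r>0$ depends only on $i,m,k,t,\delta$. Initially $\lambda=1-t/4$, $\nu=0$, $r=t/4$, $\Omega=\mathbb C^X$, and $\pi$ is the identity.

Assume all this after step $i-1$, and let $\phi=F_i\circ\pi$.

*The lemma applies.* On any disc in a complex line within $\Omega$, the functions $\phi$ and $\partial_y\phi$ satisfy the lemma's hypothesis with $p=k^{2m}$. To see this for $\phi$, take as unknowns the position on the line and the numbers $u_j$. Impose the equations $F_j=a_j$ for $j\in J$, and $F_i=c$. If $\phi$ is not constant on the disc, then by (b) and the implicit function theorem each point where $\phi=c$ gives an isolated solution.

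For $\partial_y\phi$, add unknowns $u'_j$ and put $v=e_y+\sum_ju'_je_{y_j}$. Add the equations $\nabla F_j\cdot v=0$ for $j\in J$, and replace $F_i=c$ by $\nabla F_i\cdot v=c$. In both cases we have a square system of fewer than $2m$ equations of degree at most $k$, and Bézout's inequality bounds its number of isolated solutions by $p$.

Let $g=\max_y|\partial_y\phi|$, and let $g_0$ be its maximum on $\|\mu-b\|\le r/8$. Apply the lemma on the lines $b+\zeta v$ with $v\in T_G/2$, taking $S\subset[0,r/(8(r+2R))]$. This gives $g\le Cg_0$ on $b+T_G/2$. By Cauchy's estimates,

$$\text{all partial derivatives of } \phi \text{ of orders 1 to 3 have modulus at most } Cg_0 \text{ on } b+\tfrac38T_G. \tag{8}$$

*Finding a sensitive point.* The method takes a new batch $G$ and forms $\hat b=\lambda G+\nu=b+\lambda(G-P)$. It maximizes $|\partial_y\phi(\hat b+w)|$ over $y\in X$ and real $w\ge0$ with $\|w\|\le r/8$. Let $(y,w)$ attain the maximum, and call its value $\hat g$.

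We claim that $g_0\le C\hat g$. The lemma, on the lines from $\hat b$ to the points of $\|\mu-b\|\le r/8$, bounds $g_0$ by $C$ times the maximum of $g$ within distance $r/16$ of $\hat b$. A complex vector of norm at most $r/16$ can be written as $w_1-w_2+\sqrt{-1}\,(w_3-w_4)$, with $w_l\ge0$ and $\sum_l\|w_l\|\le r/8$. Apply the lemma in each variable of $\hat b+\sum_l\zeta_lw_l$ in turn. This reduces to coefficients $\zeta_l\in[0,1]$, where $g\le\hat g$. All the discs used lie in $b+T_G$, so the claim follows.

If $\hat g=0$, then $\phi$ is constant near $b$, and hence on each of the connected sets in Equation 7. The method answers $a_i=\phi(\hat b)$ and replaces $\Omega$ by the interior of $\{\phi=a_i\}$. All the required properties are preserved.

Otherwise it draws $s$ uniformly from $\lceil2mp/\delta\rceil$ equally spaced points of $[0,r/16]$. Put

$$b'=b+w+s\lambda(G-P),\qquad\gamma=\partial_y\phi(b').$$

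As a function of $s$, this derivative is holomorphic on $|s|<2$ and has modulus $\hat g$ at $s=1$. By the lemma, all but at most $p$ of the candidate points give $|\gamma|\ge\hat g/C$. So, except with probability $\delta/(2m)$, we have $\gamma\ne0$ and $|\gamma|\ge g_0/C$. Note that $\|b'-b\|\le r/4$.

*Answering.* For a small constant $\eta=\eta_i\le r/64$, set $\lambda^+=(1-s)\lambda$ and $\nu^+=\nu+w+s\lambda G+\eta e_y$. The new unknown point is $b^+=b'+\eta e_y$. The method takes another batch $G'$ and answers $a_i=\phi(\lambda^+G'+\nu^+)$.

Fix a small constant $\xi>0$, and let $G''$ be $G'$ or any later batch. We claim that, if $n_0$ is large enough, then outside an event of probability $\delta/(4m^2)$,

$$|\psi(b^++z(G''-P))-\psi(b^+)|\le\xi g_0\qquad\text{for } |z|\le R/8,\ \ \psi\in\{\phi,\partial_y\phi\}. \tag{9}$$

First take $z\in[0,r/64]$, and add to $b^+$ the terms $z(e_x-P)/n_0$, one for each example $x$ of the batch. The partial sums stay within $3r/8$ of $b$. By Equation 8, the first-order changes in $\psi$ are martingale differences of size at most $Cg_0/n_0$, and each remainder is at most $Cg_0/n_0^2$. The left side of Equation 9 thus has expectation at most $Cg_0/\sqrt{n_0}$. This estimate uses Equation 7 only for $G=P$, a condition that is independent of the unused batches. Now apply Markov's inequality at $p+1$ equally spaced values of $z$. The lemma, together with Equation 7 for $G''$, extends the bound to $|z|\le R/8$.

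*Restoring the state.* Let $\Omega^+$ consist of those $\mu$ such that $\mu+ue_y\in\Omega$ for all $|u|\le\eta$, and such that $\phi(\mu+ue_y)-a_i$ has no zero on $|u|=\eta$ and exactly one zero $u_i(\mu)$ inside, counting multiplicity. This set is open, and $u_i$ is holomorphic on it. By uniqueness, $u_i$ is real at real points.

Add $i$ to $J$, put $y_i=y$, and let $\pi^+(\mu)=\pi(\mu+u_i(\mu)e_y)$. Properties (a) and (c) are immediate. For (b), the determinant is multiplied by a Schur complement equal to $\partial_y\phi(\mu+u_i(\mu)e_y)$, which is nonzero because the zero is simple.

It remains to verify Equation 7. Let $\mu=b^++w'+z(G''-P)$, with $\|w'\|<r^+\le\eta$ and $|z|<R/8$. (For $G''=P$, Equation 9 is trivial.) For $|u|\le\eta$, the point $\mu+ue_y$ lies in $b+\frac38T_{G''}$. Equations 8 and 9 give

$$|\partial_y\phi(\mu+ue_y)-\gamma|\le(C\eta+\xi)g_0,\qquad|\phi(\mu)-a_i|\le(Cr^++2\xi)g_0.$$

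Since $|\gamma|\ge g_0/C$, we can choose $\eta$, and then $r^+$ and $\xi$, so that these bounds are below $|\gamma|/2$ and $|\gamma|\eta/2$ respectively. On $|u|=\eta$ we then have $|\phi(\mu+ue_y)-a_i-\gamma u|<|\gamma u|$. Rouché's theorem gives $\mu\in\Omega^+$, completing the step.

*The final distribution.* None of the constants depends on $n_0$ or $X$, so a single $n_0$ serves for all steps. The total failure probability is at most $m\cdot\delta/(2m)+2m^2\cdot\delta/(4m^2)=\delta$.

After step $m$ we have $b\in\Omega$. By (a), the vector $\pi(b)$ reproduces every answer, and by (c) it is real and at least $\lambda P$. A step with radius $r$ contributes at most $r/4+2\eta\le r/2$ to its distance from $(1-t/4)P$, and lowers $\lambda$ by at most $r/16$. The radii start at $t/4$ and at least halve at each step. So $\pi(b)$ has mass at most 1, and $\lambda\ge1-t/2>e^{-t}$. ∎

## 6 Conclusion

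If the data distribution may be perturbed slightly, the infinite-data run of a learner can be reproduced exactly without any analysis of how its errors propagate. For learners built from $m$ averages, random weights do this with a sample linear in $m$, which is optimal. For statistics of higher order on finite domains, the sample size remains independent of the domain, but can be exponential in $m$ already for pairs. Our proof of Theorem 6 gives no explicit rate, and the true growth for orders two and higher remains open.

## Footnotes

[^1]: We may take $X$ to be any Borel set of $P$-probability one, such as a bounding box or the records of a database, and $Q$ then lives on that set. On an unbounded domain, a little distant mass can move a mean arbitrarily, so the margin of Section 3 may be zero. Appending $\|x\|^2$ as one more average forces $Q$ to have the same second moment as the weighted sample.

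[^2]: The set $\{a:B(a)<t\}$ is the projection of a Borel set of pairs $(a,Q)$, and so is universally measurable. It is therefore enough to bound the probability of every Borel subset of its complement.

## References

[1] G. Blanc. Subsampling suffices for adaptive data analysis. In *Proc. STOC*, 2023. arXiv:2302.08661.

[2] P. Domingos and G. Hulten. Mining high-speed data streams. In *Proc. KDD*, pp. 71–80, 2000.

[3] P. Domingos and G. Hulten. Learning from infinite data in finite time. In *Advances in Neural Information Processing Systems 14*, 2001.

[4] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.

[6] V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. In *Proc. ITCS*, 2017.

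[7] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *Proc. COLT*, 2018. arXiv:1712.07196.

[8] S. Feng. Unconditional large deviation principles for Dirichlet posterior and Bayesian bootstrap. *Annals of Applied Probability*, 35:2967–2982, 2025.

[9] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[10] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *Proc. FOCS*, 2014.

[11] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577, 2019.

[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

[13] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain Journal of Mathematics*, 10:485–497, 1980.

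[14] N. Roytwarf and Y. Yomdin. Bernstein classes. *Annales de l'Institut Fourier*, 47:825–858, 1997.

[15] D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9:130–134, 1981.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

[18] D. P. Woodruff and S. Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026.
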